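# How Deep Must the Trees Be? Three Regimes for Multi-Class Cost-Sensitive Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

REBEL boosts binary trees on a cost-sensitive loss with one term per class. We ask how deep its trees must be to reach training error ε on every weighted sample that stumps already separate with margin γ. Fix positive misclassification costs on three or more classes, let γ and ε be small, and minimize the loss to convergence. The required depth is then Θ(log(1/γ)), Θ(γ^{-1/2} log(1/ε)) or Θ(γ^{-1} log(1/ε)), and a simple test on the cost matrix tells which. Every symmetric non-uniform matrix falls in the last regime. We derive this from a classification of all smooth, strictly convex class-wise losses that favor the true class; two of its upper bounds assume exponential tails. We also construct a new loss that still estimates the minimum-risk class, yet needs only logarithmic depth for near-uniform costs and for all three-class taxonomies. For taxonomies containing two tight groups of five classes, no such loss in our family improves on REBEL's order of depth.

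## 1 Introduction

Anyone who boosts decision trees must choose their depth. With two classes, the theory gives a reassuring answer: if some combination of stumps separates the data, AdaBoost with stumps will separate it too.

With more classes and unequal costs, the picture is less clear. Appel, Burgos-Artizzu and Perona [1] introduced REBEL, which builds the costs into its loss so that the largest score marks the minimum-risk class. On their bird dataset, cost-neutral training did best at depth 2 and cost-sensitive training at depth 4, although the labels were the same. Can the costs alone create a need for deeper trees?

The guarantee in [1] does not address this. Its weak learning condition ranges over all weights, regardless of the labels, so it fails unless the trees span every function on the sample. We assume instead that a combination of stumps classifies the sample perfectly, with a margin. Any depth beyond one is then a price charged by the loss, and we determine its worst-case order.

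For a fixed number of classes K ≥ 3, our contributions are:

1. a classification of smooth, strictly convex class-wise losses into three levels of depth, with bounds that match for losses with exponential tails (see Sec. 4)
2. the level of REBEL for every cost matrix with positive off-diagonal entries (see Sec. 4)
3. a new loss that estimates the minimum-risk class and can need exponentially less depth (see Sec. 5)
4. lower bounds for taxonomic costs that limit any such redesign (see Sec. 5)

## 2 Related Work

Two lines of work meet in our question: the limits of surrogate losses, and the representation of decisions by polynomials.

With uniform costs, REBEL minimizes the loss of AdaBoost.MH [2]. Mukherjee and Schapire [3] showed that the weak learning condition of AdaBoost.MH is stronger than separability. Kégl [4] used it with binary-valued trees, and Zou and Xu [5] bound its number of rounds with binary learners under a weak learning assumption. Long and Servedio showed that consistent losses can fail on separable multi-class data [6], and that label noise defeats convex boosters [7]. REBEL's graded costs act like such noise. Closest to our question, Zhang and Agarwal [8] repair one-vs-all losses by enlarging the class of score functions. Other work designs guess-averse cost-sensitive losses [9], or compares weak learners with the cost of random guessing [10], a benchmark that reappears in Sec. 5.

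Our upper bounds build on the rational construction of Newman [11] and Beigel, Reingold and Spielman [12], the Chebyshev construction of [13], and fast decreasing polynomials [14]. Beygelzimer et al. [15] used related polynomials to turn multi-class separability into one-vs-all separability. Sherstov [16] proved that the intersection of two majorities needs logarithmic degree, which is the phenomenon behind our lowest level.

These results concern whether a good polynomial exists. In our setting a perfect classifier of degree one exists by assumption, and the issue is which function the loss selects. We know of no earlier classification of losses or cost matrices by the depth they require.

## 3 Approach

| **Notation** | |
|---|---|
| classes, indicator vector: | $y,k\in\{1,\dots,K\}$ with $K\ge3$, $\;\boldsymbol\delta_k$ |
| cost of predicting $k$ on class $y$: | $c_{yy}=0$, and $c_{yk}>0$ for $k\neq y$ |
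| risk under a class distribution $\mathbf p$: | $R_k(\mathbf p)\equiv\sum_y p_yc_{yk}$ |
| span of binary trees of depth at most $D$: | $V_D$ |

A *sample* is a finite set of labeled points, in any dimension, with positive weights summing to one. The *error* of a score function $\mathbf H$ is the weight of the points where $H_k\ge H_y$ for some wrong class $k$. Training cost is within constant factors of this error, up to the treatment of ties.

A sample is *γ-separable* if there are stumps $f_t$ and a function $\mathbf G=\mathbf a_0+\sum_t f_t\mathbf a_t$, with $\sum_{t\ge0}\|\mathbf a_t\|_\infty\le1$, such that $G_y\ge G_k+\gamma$ at every point for every wrong class $k$.

### Class-Wise Losses

A *class-wise loss* has the form

$$\mathcal L(\mathbf H)=\sum_k\mathcal L_k(H_k),\qquad \mathcal L_k(H_k)\equiv\mathbb E\{\ell_{yk}(H_k(\mathbf x))\},$$

where each $\ell_{yk}$ is $C^2$, has $\ell_{yk}''>0$, and has infimum zero. Its minimizer $t_{yk}\in[-\infty,\infty]$ is called a *target*. We require $t_{yy}>t_{yk}$ for $k\ne y$. The $k^{\text{th}}$ *column* of targets is $(t_{yk})_y$.

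The loss has *exponential tails* if every $\ln\ell_{yk}(h)/|h|$ has a finite nonzero limit at each of $\pm\infty$. Up to additive constants, REBEL's loss is the example

$$\ell_{yk}(h)=\tfrac12\big(c^+_{yk}e^h+c^-_{yk}e^{-h}\big),\qquad c^-_{yk}=\max_jc_{yj}-c_{yk},\qquad c^+_{yk}=\sum_{j\ne k}c^-_{yj}.\tag{1}$$

### Sufficient Depth

A *minimizing sequence* is a sequence in $V_D^K$ whose loss tends to the infimum over $V_D^K$. REBEL produces one when it picks the best tree at every iteration (see S.1).

Depth $D\ge1$ *suffices* for $(\gamma,\varepsilon)$ if, on every γ-separable sample, every minimizing sequence eventually has error at most ε. All implied constants below may depend on the loss, and hence on $K$ and the costs.

## 4 Decision Trees

Call a column *crowded* if it has at least two finite targets and is not constant. The *level* of a loss is:

- **0** if at most one column has a finite target;
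- **2** if there is a crowded column $k$ and a class $j\neq k$ such that column $j$ is crowded, or $t_{jj}$ is finite, or $t_{kj}$ is finite;
- **1** otherwise.

The three levels correspond to three depths:

$$\boxed{\;\Delta_0\equiv\log\frac1\gamma,\qquad \Delta_1\equiv\frac1{\sqrt\gamma}\log\frac1\varepsilon,\qquad \Delta_2\equiv\frac1\gamma\log\frac1\varepsilon\;}$$

**Theorem 1.** *For a class-wise loss of level $L$, there are positive constants $\kappa_1,\kappa_2,\gamma_0,\varepsilon_0$ such that, for all $\gamma\le\gamma_0$ and $\varepsilon\le\varepsilon_0$:*

*(a) No depth $D\le\kappa_1\Delta_L$ suffices.*

*(b) If $L=0$, or if the loss has exponential tails, every depth $D\ge\kappa_2\Delta_L$ suffices. If $L=0$, the error is eventually zero.*

Thus, for small γ, a depth depending only on γ guarantees zero training error exactly when the level is 0.

### REBEL

Call the mistake $y\to k$ *forgivable* if $0<c_{yk}<\max_jc_{yj}$. The forgivable mistakes are the arcs of a directed graph on the classes.

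**Corollary 2.** *REBEL has level 0 if this graph has no arcs. It has level 1 if there are arcs and the head of each arc lies on no other arc. Otherwise it has level 2. In particular, it has level 2 for every symmetric cost matrix whose off-diagonal entries are not all equal.*

The procedure in [1] grows trees greedily and need not produce a minimizing sequence. The next bound covers any tree grower and any stopping time, provided that training starts from a near-optimal constant and never increases the loss.

**Proposition 3.** *Suppose that some mistake is forgivable. There is $\kappa>0$ such that, for small γ and ε and $D\le\kappa\Delta_1$, some γ-separable sample has the following property. Every $\mathbf H\in V_D^K$ whose REBEL loss is at most $\sqrt\varepsilon$ above the infimum over constants has error at least $2\varepsilon$.*

## 5 Choosing the Loss

Ignoring the costs gives level 0, but it also gives up on the minimum-risk class. We now ask whether both can be had.

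Let $h_k(\mathbf p)\in[-\infty,\infty]$ minimize $\sum_yp_y\ell_{yk}(h)$. A loss is *calibrated* if, for every $\mathbf p$, every class maximizing $h_k(\mathbf p)$ minimizes $R_k(\mathbf p)$. REBEL is calibrated, since its $h_k(\mathbf p)$ is a strictly decreasing function of $R_k(\mathbf p)$, the same for all $k$.

Fix a guessing distribution $\boldsymbol\mu$ with full support, and let $w_y\equiv\sum_k\mu_kc_{yk}$ be the cost of guessing on class $y$. Define a loss through its derivative:

$$\ell'_{yk}(h)\equiv\begin{cases}(c_{yk}-w_y)\exp\!\Big(\dfrac{c_{yk}+w_y}{c_{yk}-w_y}\,h\Big)&\text{if }c_{yk}>w_y\text{ and }h<0,\\[2mm] c_{yk}e^h-w_ye^{-h}&\text{otherwise.}\end{cases}\tag{2}$$

The idea is that a class whose risk exceeds that of guessing cannot be the best class, so its score need not be accurate.

A *taxonomy* is a symmetric cost matrix with $c_{ij}\le\max\{c_{ik},c_{kj}\}$. It is *homogeneous* if the permutations π that preserve it act transitively on the classes. A loss is *symmetric* if $\ell_{\pi(y)\pi(k)}=\ell_{yk}$ for all such π.

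**Theorem 4.**

*(a) For every cost matrix, Eq. 2 defines a calibrated class-wise loss with exponential tails. Its target $t_{yk}$ is finite exactly when $0<c_{yk}\le w_y$.*

*(b) In a homogeneous taxonomy, let ν be the number of mistakes in a row that cost no more than uniform guessing. The least level of a symmetric calibrated class-wise loss is $\min\{\nu,2\}$. Eq. 2 with uniform $\boldsymbol\mu$ attains it.*

*(c) Suppose that a taxonomy contains two disjoint groups of five classes, with cost $c$ between the groups and costs at most $2c/3$ within them. Then every calibrated class-wise loss, symmetric or not, has level 2.*

Part (a) with uniform $\boldsymbol\mu$ gives level 0 whenever all ratios of off-diagonal costs are below $K/(K-1)$. It also gives level 0 for every three-class taxonomy: if $c_{12}\le c_{13}=c_{23}$, take $\mu_1=\mu_2$ and $\mu_3$ small. Table 1 illustrates part (b).

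| Taxonomy | REBEL | Best symmetric calibrated loss |
|---|---|---|
| $\delta>\delta^*$ | $\Delta_2$ | $\Delta_0$ |
| $\delta\le\delta^*$, $n=2$ | $\Delta_2$ | $\Delta_1$ |
| $\delta\le\delta^*$, $n\ge3$ | $\Delta_2$ | $\Delta_2$ |

Table 1: Order of the required depth for two or more genera of $n\ge2$ species each. Mistakes cost $\delta<1$ within a genus and 1 across genera, and $\delta^*\equiv(K-n)/(K-n+1)$.

## 6 Discussion

(1) Why are there three regimes? A column without finite targets only needs correct signs. A column with one finite target must be flat on one convex class region. A crowded column must be flat on both sides of a narrow gap. These tasks cost degree $\Delta_0$, $\Delta_1$ and $\Delta_2$ respectively. One badly fitted column is harmless if every score it competes with is sent to infinity, which is why the level depends on pairs of columns.

(2) What is not claimed? Our bounds are worst-case statements about training error. The hard samples are large and high-dimensional, so they do not by themselves explain the experiments in [1]. We do not track the dependence on $K$, and we do not treat hinge-type losses. Losses that couple the classes can behave differently: the cost-neutral loss $\sum_{k\ne y}e^{H_k-H_y}$ of [3] is driven to zero by multiples of $\mathbf G$, at depth one. Finally, we have not found the least level of a calibrated loss for an arbitrary cost matrix.

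## 7 Conclusions

Costs alone can create a need for deep trees. For class-wise losses with exponential tails, the order of the required depth can be read from the matrix of targets. REBEL needs the largest of the three depths on every non-uniform taxonomy. For some taxonomies a modified loss avoids this, while for others no calibrated class-wise loss can.

# Supplementary Materials

We use three elementary facts throughout.

- Since $t_{yy}>t_{yk}$, we have $t_{yy}>-\infty$, and $t_{yk}<\infty$ for $k\ne y$. At most one column is constant, and a constant column is finite.
- Each $\ell_{yk}$ grows at least linearly toward any infinity that is not its target.
- If $t_{yk}$ is finite, then

$$|h-t_{yk}|=O\big(\sqrt{\ell_{yk}(h)}+\ell_{yk}(h)\big).\tag{3}$$

## S.1 REBEL

**Claim (1)**: With exact search over trees, REBEL produces a minimizing sequence. (An infinite optimal step is read as a finite one within a summable tolerance.)

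**Proof**: The argument is standard [17]. Write one column's loss as $\sum_i\alpha_ie^{z_i}$ with $\alpha_i>0$. Here $\mathbf z$ ranges over a space $Z$ spanned by sign vectors $\mathbf f$, one per tree. Put $q_i=\alpha_ie^{z_i}$.

A line search along $\mathbf f$ lowers $\|\mathbf q\|_1$ to $(\|\mathbf q\|_1^2-\langle\mathbf q,\mathbf f\rangle^2)^{1/2}$, and REBEL's step gains at least as much. The gains are summable and $\mathbf q$ stays bounded, so every limit point $\mathbf q^*$ is orthogonal to $Z$. Hence $\sum_iq_i^*\ln(q_i^*/\alpha_i)=\lim\langle\mathbf q^*,\mathbf z\rangle=0$. For any $\mathbf z'\in Z$, summing the inequalities $\alpha_ie^{z_i'}\ge q_i^*(1+z_i'-\ln(q_i^*/\alpha_i))$ shows that its loss is at least $\|\mathbf q^*\|_1$. ∎

**Proof of Corollary 2**: By Eq. 1, $t_{yk}=\frac12\ln(c^-_{yk}/c^+_{yk})$. So an off-diagonal target is finite exactly when $y\to k$ is an arc, and $t_{yy}$ is finite exactly when some arc leaves $y$.

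With no arcs, the level is 0. Any arc puts finite targets in two columns. If each head lies on no other arc, no column has two finite targets, and the level is 1.

Otherwise, some arc $j\to k$ has two finite targets in column $k$, and $t_{jj}$ is finite. This gives level 2 unless column $k$ is constant. In that case there is an arc $k\to i$, and also the arc $i\to k$. Then column $i$ is crowded and $t_{kk}$ is finite, so the level is again 2.

A symmetric non-uniform matrix has an arc $y\to k$. Suppose that $k$ lies on no other arc. Then row $k$ has a constant off-diagonal value $c$, and $c_{jk}=c$ is the maximum of row $j$ for each $j\ne y,k$. So $c_{yj}\le c=c_{yk}$ for all $j$, contradicting the choice of the arc. ∎

## S.2 Upper Bounds

Fix a γ-separable sample and its function $\mathbf G$. A product of $D$ stumps is a tree of depth $D$, so every polynomial of degree $D$ in $\mathbf G$ lies in $V_D$. Differences of coordinates of $\mathbf G$ lie in $[-2,2]$. We write $T_n$ for the Chebyshev polynomial.

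**Claim (2)**: If column $k$ has no finite target, then $\inf\mathcal L_k=0$ at depth $O(\log(1/\gamma))$. With exponential tails, $\inf\mathcal L_k\le\delta$ at depth $O(\gamma^{-1/2}\log(1/\delta))$ if the column has one finite target, and at depth $O(\gamma^{-1}\log(1/\delta))$ in every case.

**Proof**: We combine pairwise comparisons as in [12]. Suppose that for each $j$ in a set $J\not\ni k$ we have polynomials $A_j,B_j\ge1$, with $A_j\ge2KB_j$ on class $k$ and $B_j\ge2KA_j$ on class $j$. Then the polynomial

$$S\equiv2\Big(1-\sum_{j\in J}\frac{B_j}{A_j}\Big)\prod_{j\in J}A_j\tag{4}$$

is at least 1 on class $k$ and at most $-1$ on the classes in $J$.

Fix an integer $r$ with $4^r\ge4K$, and let

$$N(u)\equiv\prod_{i=0}^{\lceil\log_2(2/\gamma)\rceil}\Big(1+\frac u{2^i\gamma}\Big).$$

For $u\in[\gamma,2]$, some ratio $u/(2^i\gamma)$ lies in $[1,2]$. Hence $N(u)\ge2$ and $|N(-u)|\le N(u)/2$.

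**Case (a)**: no finite target. For all $j\ne k$, take $A_j=1+N(G_k-G_j)^{2r}$ and $B_j=1+N(G_j-G_k)^{2r}$. Large multiples of $S$ drive $\mathcal L_k$ to zero.

**Case (b)**: one finite target, in row $a$. We need a version of $S$ that is bounded on class $a$. Let $U(u)=T_n(1+u)$ with $n=\lceil\gamma^{-1/2}\rceil$. Then $|U|\le1$ on $[-2,0]$, $U$ increases on $[0,\infty)$, and $U(\gamma)\ge2$. With $i$ ranging as in $N$, define

$$n_i=\Big\lceil\frac{i+1}{\sqrt{2^i\gamma}}\Big\rceil,\qquad\phi_i(u)=\frac{T_{n_i}(1+u)-1}{n_i^2u},\qquad Q=\prod_i\phi_i.$$

The polynomial $Q$ has degree $O(\gamma^{-1/2})$, and $Q\ge1$ on $[0,\infty)$. For $0<x\le2$ we have $0\le\phi_i(-x)\le\min\{1,2/(n_i^2x)\}$. Therefore

$$Q(-x)N(x)\le\prod_i\Big(1+\frac2{(i+1)^2}\Big)\le e^4.$$

Set $W(u,v)=N(u-v)Q(u)Q(v)$ and $\Phi(u,v)=(1+U(u)^{2r})(1+W(u,v)^{2r})$. On $[-2,0]^2$ we have $|u-v|\le\max\{|u|,|v|\}$, so $|W|\le e^4$ and $\Phi=O(1)$.

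Now let $u\ge\gamma$ and $\gamma\le u-v\le2$. Each factor of $\Phi(u,v)$ is at least the corresponding factor of $\Phi(v,u)$. If $v\le0$, the first factors have ratio at least $4^r/2$. If $v\ge0$, the second factors do, since $W(u,v)\ge2$ and $|W(v,u)|\le W(u,v)/2$. Thus $\Phi(u,v)\ge2K\Phi(v,u)$.

Put $u_j=G_j-G_a$ and $E=\sum_{j\ne a}(U(u_j)/2)^{2m}$. Then $E\le K4^{-m}$ on class $a$, and $E\ge1$ on the other classes.

- If $a=k$, use $H_k=t_{kk}-\lambda E$.
- If $a\neq k$, use $H_k=t_{ak}+\lambda ES$. Here $S$ is Eq. 4 with $A_j=\Phi(u_k,u_j)$ and $B_j=\Phi(u_j,u_k)$ for $j\ne a,k$, so $S=O(1)$ on class $a$.

Taking λ and then $m$ of order $\log(1/\delta)$ gives loss at most δ.

**Case (c)**: any column. There is a polynomial $\chi:[-2,2]\to[0,1]$, of degree $O(\gamma^{-1}\log(1/\delta))$, that is within $\delta^2$ of $\mathbb 1(u>0)$ for $|u|\ge\gamma$. This is Jackson's theorem followed by majority amplification, as in [18]. The product $\prod_{j\ne y}\chi(G_y-G_j)$ is within $K\delta^2$ of the indicator of class $y$. Sum these products with coefficients $t_{yk}$, replacing infinite targets by $\pm\lambda$ with λ of order $\log(1/\delta)$. ∎

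**Proof of Theorem 1(b)**: Let $k\ne y$ and $t_{yk}<m<t_{yy}$. If $H_k\ge H_y$, then $H_k\ge m$ or $H_y\le m$. So the weight of the class-$y$ points with $H_k\ge H_y$ is at most

$$\frac{\mathcal L_k}{\ell_{yk}(m)}+\frac{\mathcal L_y}{\ell_{yy}(m)}.\tag{5}$$

A minimizing sequence minimizes each column separately. Comparing with the zero function, every $\mathcal L_k$ is eventually $O(1)$. A constant column has infimum zero.

At level 2, Claim 2 eventually makes every column's loss at most $2\delta$. With $m$ fixed, Eq. 5 is $O(\delta)$, and we take $\delta=\varepsilon^2$.

At level 1, the same holds at the smaller depth, except for at most one crowded column $i$. For every $j\ne i$ we then have $t_{jj}=\infty$ and $t_{ij}=-\infty$. So in any instance of Eq. 5 that involves column $i$, we may move $m$ toward the infinite target of the other column. Some $|m|=O(\log(1/\varepsilon))$ makes the term of column $i$ at most $\varepsilon^2$. The other term is at most $\delta\varepsilon^{-O(1)}$, so it suffices to take δ to be a fixed power of ε.

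At level 0, all columns but at most one have only infinite targets, and their losses tend to zero. Taking the limit along the sequence first, and then moving $m$ as above, shows that the error tends to zero. The sample is finite, so the error is eventually zero. ∎

## S.3 Templates

A *template* is a finite set of labeled, weighted, rational points $\mathbf s\in[-1,1]^d$. Choose $n$ so that every coordinate is an average of $n$ signs. Replace each $\mathbf s$ by its *orbit*: all vectors in $\{\pm1\}^{dn}$ whose $d$ block averages equal $\mathbf s$, sharing its weight equally.

The resulting sample is γ-separable if some $\mathbf a_0+\sum_is_i\mathbf a_i$ with $\sum_{i\ge0}\|\mathbf a_i\|_\infty\le1$ has margin γ on the template.

On the Boolean cube, $V_D$ consists of the polynomials of degree at most $D$. By Minsky–Papert symmetrization [16, Prop. 2.6], the orbit average $\bar H$ of such a polynomial is a polynomial in $\mathbf s$ of degree at most $D$. Conversely, every such polynomial in $\mathbf s$ lies in $V_D$. Jensen's inequality gives $\mathcal L_k(\bar H_k)\le\mathcal L_k(H_k)$.

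**Claim (3)**: Let $z$ be a template point of class $y$. Suppose that a minimizing sequence eventually has $\bar H_k(z)\ge m_1>m_0\ge\bar H_y(z)$, with $m_0,m_1$ fixed. Then eventually $H_k>H_y$ on the whole orbit of $z$.

**Proof**: Otherwise, pass to a subsequence along which one point of the orbit fails and all scores on the orbit converge in $[-\infty,\infty]$. Consider either column. Its Jensen gap on the orbit tends to zero, because the sequence is minimizing.

If all limits are finite, strict convexity makes them equal. If one is infinite, it must be the target, since the loss is bounded. The mean then tends to the target and its loss tends to zero, so every score tends to the target. In both cases each score has the same limit as the mean, a contradiction. ∎

In the lower bounds we may assume that γ is rational, by increasing it slightly.

## S.4 The Logarithmic Lower Bound

Let $\rho=100^{-D}/2$. Let Γ consist of the points $(\pm100^{-i},\pm100^{-j}/2)$ with $0\le i,j\le D$. Put $\sigma=1$ on the positive quadrant and $\sigma=-1$ elsewhere.

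**Claim (4)**: Let $P(u,v)$ have degree at most $D$, and let $B=\max_\Gamma(-\sigma P)$. If $|u|,|v|\le x\le\rho/4$, then $|P(u,v)-P(0,0)|\le8Bx/\rho$.

**Proof**: We use the maximal-term device of Wiman–Valiron theory. Write $P=\sum\alpha_{ij}u^iv^j\neq0$, and choose $(i,j)$ maximizing $|\alpha_{ij}|\,2^{-j}\,10^{(D-i)^2+(D-j)^2}$.

Consider the four points $(\pm100^{i-D},\pm100^{j-D}/2)$, and let $m$ be the modulus of this monomial there. The monomial $(i',j')$ has modulus at most $m\,10^{-(i-i')^2-(j-j')^2}$. So the other monomials sum to less than $m/2$.

The four signs of a monomial have product $+1$, while those of σ have product $-1$. They disagree somewhere, so $m\le2B$. Hence $|\alpha_{i'j'}|\le2B\rho^{-i'-j'}$ for all $i',j'$. Summing gives $|P(u,v)-P(0,0)|\le2B((1-x/\rho)^{-2}-1)\le8Bx/\rho$. ∎

**Claim (5)**: For every class-wise loss and all small γ and ε, no depth with $\rho\ge\sqrt\gamma$ suffices.

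**Proof**: For $k=1,2$, let $\psi_k(h,h')=p\,\ell_{1k}(h)+(1-p)\ell_{2k}(h')$. Let $a_k$ be the finite minimizer of $\psi_k(h,h)$. As $p\to1$ we have $a_k\to t_{1k}$, so we can fix $p<1$ with $a_1>a_2$.

Label the points $(s_1,s_2)$ by the largest entry of $(s_1/4,\,s_2/4,\,0,\,-\frac12,\dots,-\frac12)$. The template has two parts.

- The *anchors* are the points at which $2(s_1-s_2,s_1)$ or $2(s_2-s_1,s_2)$ lies in Γ. They share the weight $\zeta=\gamma^{1/4}$ equally, and have margin at least $\rho/8\ge\gamma$.
- The *cores* are $(4\gamma,0)$ and $(0,4\gamma)$, of classes 1 and 2. They have weights $(1-\zeta)p$ and $(1-\zeta)(1-p)$, and margin γ.

In the $k^{\text{th}}$ of the two coordinate systems above, class $k$ is the positive quadrant.

Comparing with the constant $a_k$, eventually $\mathcal L_k(\bar H_k)\le\psi_k(a_k,a_k)+O(\zeta)$. So the loss at each anchor is $O(D^2/\zeta)$. By linear growth, Claim 4 applies to $\bar H_k$ with $B=O(D^2/\zeta)$ and $x=8\gamma$. The values $h,h'$ of $\bar H_k$ at the two cores therefore satisfy

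$$|h-h'|=O(D^2\gamma^{1/4}),\qquad\psi_k(h,h')\le\psi_k(a_k,a_k)+O(\gamma^{1/4}).$$

Since $D=O(\log(1/\gamma))$, compactness forces $h,h'\to a_k$ as $\gamma\to0$. By Claim 3 the second core is eventually misclassified, and its weight is at least $(1-p)/2$. ∎

This proves Theorem 1(a) at level 0. It also covers $D\le4$ at the other levels, so we assume $D\ge5$ in the rest of that proof.

## S.5 The Polynomial Lower Bounds

Given $n$ nodes, their *coefficients* are the Lagrange weights that express $P(0)$ through the values of $P$ at the nodes, for $\deg P<n$. Consecutive nodes on the same side of 0 have coefficients of opposite signs.

**Claim (6)**: Let $0<g\le1/4$. For $n\ge2$, there are $n$ rational nodes in $[g,1]$ whose coefficients have absolute sum at most $2e^{3n\sqrt g}$. For $n\ge4$, there are $n$ rational nodes with $g\le|s|\le1$, at least two of each sign, for which this sum is at most $2e^{3ng}$.

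**Proof**: For the extremal points of $T_{n-1}$, moved to $[g,1]$, the sum is

$$T_{n-1}\Big(\frac{1+g}{1-g}\Big)\le\Big(\frac{1+\sqrt g}{1-\sqrt g}\Big)^{n}\le e^{3n\sqrt g}.$$

For the second part, take $\lceil n/2\rceil$ such nodes in $[g^2,1]$. Use both square roots of each, with half its coefficient. If $n$ is odd, there is one node too many. The formulas exact in degree below $n$ then form a line, and the absolute sum is minimized at a point where some coefficient vanishes. Delete that node. Finally, perturb the nodes to rationals. ∎

### Levers

We now tie the scores of two light points together. Let θ be a nonzero integer. A *lever* lies in a plane with coordinates $(s,r)$. It has two *guests*, $z=(0,0)$ and $o=(0,1)$, whose classes $y_z,y_o$ are arbitrary.

It also has $D$ *hosts* on each of the lines $r=0$ and $r=1$. Take $D-1$ nodes $s_i$ from Claim 6 with $g=16|\theta|\gamma$, and use them on both lines. Add the node $8\theta\gamma$ on $r=0$ and the node $8\gamma$ on $r=1$.

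- A *one-sided* lever uses the first node set and $\theta=1$. All its hosts have one class $a$.
- A *two-sided* lever uses the second node set. Its hosts have class $a$ for $s>0$ and class $b\ne a$ for $s<0$.

Let $I_r(P)$ be the value at $s=0$ of the interpolant of $P$ at the hosts of line $r$. Adding a node $x$ with $|x|\le g/2$ multiplies each old coefficient by $x/(x-s_i)$, which has modulus at most 1. The coefficients still sum to 1, so the bounds of Claim 6 persist up to a constant factor.

A polynomial of total degree at most $D$ has the same $s^D$ coefficient on both lines. Its interpolation error at 0 is this coefficient times the product of the negated nodes. Therefore

$$P(z)-I_0(P)=\theta\,\big(P(o)-I_1(P)\big).\tag{6}$$

Conversely, any values satisfying Eq. 6 are attained. Interpolate them on the two lines by $p_0$ and $p_1$ of degree at most $D$. These have equal $s^D$ coefficients, so $p_0+r(p_1-p_0)$ has total degree at most $D$.

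Our templates consist of one lever, or of two levers with $\theta=1$ that lie in the planes $(s,0,r)$ and $(0,s',r)$ and share their guests. In the second case, values satisfying both relations are attained by $P_1(s,r)+P_2(s',r)-P_1(0,r)$.

These templates are γ-separable. Start from the scores $\gamma((1-r)\boldsymbol\delta_{y_z}+r\boldsymbol\delta_{y_o})$. Add $\frac s4\boldsymbol\delta_a$ for a one-sided lever and $\frac s4(\boldsymbol\delta_a-\boldsymbol\delta_b)$ for a two-sided one, each in its own coordinate.

Give $z$ weight $2\varepsilon$ and $o$ weight $M\varepsilon$, for a constant $M$. The hosts share the remaining weight in proportion to their absolute coefficients. Let Λ be the sum of these absolute coefficients. For a small constant $\kappa_1$ depending on θ, we have $\Lambda=O(\varepsilon^{-1/4})$ when $D\le\kappa_1\Delta_1$ with one-sided levers, and when $D\le\kappa_1\Delta_2$ with two-sided levers.

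Call a lever *tight* for column $k$ if all its hosts have finite targets in that column. In this case, let $\tau_r$ be $I_r$ applied to those targets. If $\theta=1$, then $\tau_0=\tau_1$.

For a two-sided lever, $\tau_r$ lies between $t_{ak}$ and $t_{bk}$. Indeed, the derivative of the interpolant has degree at most $D-2$, and by Rolle's theorem it has $D-2$ zeros outside the central gap. So the interpolant is monotone in that gap.

**Claim (7)**: Fix θ and $\eta>0$, and suppose that $\Lambda=O(\varepsilon^{-1/4})$. For $M$ large and then ε small, every minimizing sequence satisfies the following.

(i) If no lever is tight for column $k$, then $\mathcal L_k\to0$.

(ii) If a lever is tight for column $k$, then eventually

$$\ell_{y_ok}(\bar H_k(o))\le3\eta,\qquad\big|\bar H_k(z)-\tau_0-\theta(\bar H_k(o)-\tau_1)\big|\le\eta.$$

**Proof**: A lever that is not tight has a host class with an infinite target, and that class has coefficients of both signs. Given any guest values, put all hosts near their targets. Then restore Eq. 6 by moving one host of that class further toward its target. Such a lever contributes arbitrarily little loss, which proves (i).

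For (ii), choose a real $h$ with $\ell_{y_ok}(h)\le\eta$. Give $o$ the value $h$, give $z$ the bounded value $\tau_0+\theta(h-\tau_1)$, and put the hosts of tight levers at their targets. This shows that $\inf\mathcal L_k\le M\varepsilon\eta+O(\varepsilon)$, with a constant independent of $M$. For large $M$, eventually $\mathcal L_k(\bar H_k)\le3M\varepsilon\eta$, which gives the first inequality.

By Eq. 3 and Cauchy–Schwarz,

$$|I_r(\bar H_k)-\tau_r|=O\big(\Lambda(\sqrt{\mathcal L_k}+\mathcal L_k)\big)=O(\varepsilon^{1/4}).$$

Eq. 6 now gives the second inequality. ∎

**Proof of Theorem 1(a), levels 1 and 2**: In each case we show that Claim 3 applies to $z$, whose weight is $2\varepsilon$.

**Case (a)**: level 1. Two columns $j$ and $k$ have finite targets. Use two one-sided levers, one tight for each column, with $y_z=j$ and $y_o=k$. Fix $t_{kj}<m_0<m_1<t_{kk}$. For small η, Claim 7 gives $\bar H_k(z)\ge m_1$ and $\bar H_j(z)\le m_0$.

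**Case (b)**: two crowded columns. Repeat case (a) with two-sided levers.

**Case (c)**: column $k$ is crowded, column $j$ is not, and $t_{vj}$ is finite for some $v\in\{j,k\}$. Use one two-sided lever that is tight for column $k$, with $y_z=v$.

Column $j$ either is constant or has a single finite target, in which case the lever is not tight for it. Either way $\mathcal L_j\to0$, so $\bar H_j(z)\to t_{vj}$.

Column $k$ is not constant. So there is $d>0$, depending only on the loss, such that some class $i$ has $|t_{ik}-\tau_1|>2d$. Take $y_o=i$. For small η, the difference $\bar H_k(o)-\tau_1$ has the sign of $t_{ik}-\tau_1$ and modulus at least $d$.

Fix $|\theta|$ in advance so that $|\theta|d>|t_{ak}|+|t_{bk}|+|t_{vj}|+2$. The sign of θ does not affect $\tau_1$, so we may choose it last. By Claim 7, one sign gives $\bar H_k(z)\ge t_{vj}+1$ and the other gives $\bar H_k(z)\le t_{vj}-1$. Use the first if $v=j$ and the second if $v=k$. ∎

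## S.6 Arbitrary Tree Growers

**Proof of Proposition 3**: Let $y\to k$ be forgivable, so that $t_{yy}>t_{yk}$ are both finite. Use a one-dimensional template. Put class $k$ at $s=1$, with weight $2\varepsilon$. Its orbit is a single point.

Put class $y$ at the points $1-s_i$, where the $s_i$ are $D+1$ one-sided nodes from Claim 6 with $g=4\gamma$. Weight them in proportion to their absolute coefficients. The scores $\frac{1-s}2\boldsymbol\delta_y+\gamma\boldsymbol\delta_k$ have margin γ.

The constant with entries $\max\{t_{yi},\frac12\ln\varepsilon\}$ has loss $O(\sqrt\varepsilon)$, and hence so does $\mathbf H$. By interpolation and Eq. 3, for $i\in\{y,k\}$,

$$|H_i(1)-t_{yi}|=O\big(e^{6D\sqrt\gamma}\,\varepsilon^{1/4}\big).$$

For small κ this tends to zero with ε, so the point $s=1$ is misclassified. ∎

## S.7 Calibrated Losses

**Proof of Theorem 4(a)**: The two branches of Eq. 2 agree at 0 in value and slope, and both have positive slope. The tails and targets follow by inspection. The target is $\frac12\ln(w_y/c_{yk})$ if $c_{yk}\le w_y$, and $-\infty$ otherwise.

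Fix $\mathbf p$. For $h\ge0$, the conditional loss of column $k$ has derivative $R_ke^h-\langle\mathbf p,\mathbf w\rangle e^{-h}$. So $h_k=\frac12\ln(\langle\mathbf p,\mathbf w\rangle/R_k)\ge0$ when $R_k\le\langle\mathbf p,\mathbf w\rangle$, and $h_k<0$ otherwise. Since $\min_kR_k\le\sum_k\mu_kR_k=\langle\mathbf p,\mathbf w\rangle$, the largest scores belong exactly to the minimum-risk classes. ∎

For parts (b) and (c), we show that every calibrated loss resembles Eq. 2 at one score value.

**Claim (8)**: Take a calibrated loss for a taxonomy, and a set $S$ of at least three classes. Suppose that $\mathbf p^*$ has support $S$ and gives every class in $S$ the same risk $R^*$. Then there are a real $h_0$, a number $\lambda>0$, and $\mathbf w\in\mathbb R^S$ with $\langle\mathbf p^*,\mathbf w\rangle=R^*$, such that for $y,k\in S$:

$$\ell'_{yk}(h_0)=\lambda\beta_k(c_{yk}-w_y),\qquad\beta_k\equiv\sum_yp_y^*\ell''_{yk}(h_0).$$

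In particular, $t_{yk}$ is finite whenever $0<c_{yk}\le w_y$.

**Proof**: Consider positive vectors $\mathbf p\in\mathbb R^S$; their normalization does not matter. A class outside $S$ has strictly larger risk than its nearest neighbor in $S$, by the ultrametric inequality. So the loss restricted to $S$ is calibrated on these vectors, and we work within $S$.

Let $c_{\max}$ be the largest cost. The matrix with entries $c_{\max}-c_{ij}=\int_0^{c_{\max}}\mathbb 1(c_{ij}\le x)\,dx$ is positive definite, because the integrand is the matrix of an equivalence relation and is the identity for small $x$. Hence only multiples of $\mathbf p^*$ equalize the risks. Writing $\mathbf c^k=(c_{yk})_{y\in S}$, the vectors $\mathbf c^k$ are therefore affinely independent. So all small risk differences occur near $\mathbf p^*$.

Each $h_k$ is finite near $\mathbf p^*$, and is $C^1$ by the implicit function theorem. Each class is uniquely optimal arbitrarily near $\mathbf p^*$, so all the $h_k(\mathbf p^*)$ share one value $h_0$. The vector $\mathbf g^k\equiv-\nabla h_k(\mathbf p^*)$ has entries $\ell'_{yk}(h_0)/\beta_k$ and is orthogonal to $\mathbf p^*$.

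By continuity, $h_j=h_k$ wherever $j$ and $k$ are the only two optimal classes. This set is a relatively open cone at $\mathbf p^*$ in the hyperplane $R_j=R_k$. So $\mathbf g^j-\mathbf g^k=\lambda_{jk}(\mathbf c^j-\mathbf c^k)$, and calibration gives $\lambda_{jk}\ge0$. Summing around triangles and using affine independence shows that all $\lambda_{jk}$ equal one number λ.

If $\lambda=0$, all the $\mathbf g^k$ coincide. Every positive $\mathbf p$ orthogonal to them then has all scores equal to $h_0$, and hence all risks equal. Such vectors span at least $|S|-1\ge2$ dimensions, a contradiction. So $\lambda>0$, and we set $\mathbf w=\mathbf c^k-\mathbf g^k/\lambda$, which does not depend on $k$.

Finally, $c_{yk}\le w_y$ gives $t_{yk}\ge h_0$, and off-diagonal targets are below $\infty$. ∎

If two columns each have at least two finite targets, the level is 2. Indeed, either both are crowded, or one is crowded and the other is constant and so has a finite diagonal target.

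**Proof of Theorem 4(b)**: Apply Claim 8 to all classes, with $\mathbf p^*$ uniform. By symmetry, neither $\beta_y$ nor $\ell'_{yy}(h_0)$ depends on $y$. So $\mathbf w$ is constant, and equals the cost of uniform guessing. Every column then has at least ν finite targets, so the level is at least $\min\{\nu,2\}$. With uniform $\boldsymbol\mu$, Eq. 2 is symmetric and has exactly ν finite targets in each column. ∎

**Proof of Theorem 4(c)**: Scale so that $c=1$. Let $S$ consist of one pair from each group, with inner costs $\delta_1,\delta_2\le2/3$. Give both classes of pair $i$ the weight $p_y=1/(2-\delta_i)$. Then $\sum_yp_y(1-c_{yk})=1$ for every $k\in S$. So Claim 8 applies to the normalized vector, and gives $\sum_yp_y(1-w_y)=1$.

Suppose that neither pair contains a finite off-diagonal target. Then $w_y<\delta_i$ on pair $i$, and

$$1=\sum_yp_y(1-w_y)>\sum_{i=1}^2\frac{2(1-\delta_i)}{2-\delta_i}\ge1,$$

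a contradiction.

Hence, in at least one of the two groups, each of the ten pairs contains a finite off-diagonal target. If at most one of that group's five columns held two or more of these targets, there would be at most $4+4=8$ of them. So two columns each have at least two finite targets, and the level is 2. ∎
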